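# Commuting E³: Horizon-Free Welfare-Centric Fair Reinforcement Learning in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that affect several groups are often meant to stay in force for a long time. The fair E³ theorem shows that near-optimal policies for adversarially chosen welfare functions can be learned with polynomially many exploration steps, but its guarantee diverges as the discount factor $\gamma$ tends to one. We remove this divergence in communicating MDPs. Consider $S$ states, $A$ actions, $g$ beneficiaries, unknown diameter $D$, values normalized to $[0,1]$, and Lipschitz welfare. We show that $\tilde O(S^2A\,\varepsilon^{-2}\min\{\frac1{1-\gamma},\frac{D^2}{\varepsilon}\})$ exploration steps suffice. We then determine the optimal long-horizon rate for monotone Lipschitz welfare and stationary exploitation policies. For $D\le S$, polynomially small $\varepsilon$, and $1-\gamma\le\varepsilon^3$, and under mild size conditions, it is

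$$\tilde\Theta\left(\frac{SAD^2}{\varepsilon^3}\min\left\{g,\sqrt{\frac{gS}{D}},\frac{S}{\sqrt D}\right\}\right).$$

Long-run fairness with stationary policies is therefore harder, in both accuracy and diameter, than optimizing a single reward.

**Keywords:** Fairness, Welfare, Vector-Valued MDPs, Diameter, Sample Complexity

## 1 Introduction

Decisions about lending, medical care, or policing affect several groups at once, and they shape the circumstances of later decisions. Cousins et al. [2022] model this by giving each *beneficiary* its own reward and judging a policy by the *welfare* of the resulting values. In their adversarial framework, the agent must at every step either explore or output a nearly welfare-optimal policy. Their Theorem 1 states that fair E³, a descendant of E³ [Kearns and Singh, 2002], explores only polynomially often. Cousins et al. [2024] develop the framework further under the name KWIK-AF.

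These guarantees grow with the effective horizon $H=1/(1-\gamma)$, even when error is measured per step. Horizon factors also appear in episodic multi-objective exploration [Wu et al., 2021, Miryoosefi and Jin, 2022, Chen and Zhang, 2026]. For linear welfare with a simulator, Wang [2026] shows that the worst-case rate is $\tilde\Theta(SAH/\varepsilon^2)$ in per-step units.

With one reward, the horizon can be replaced by the *diameter* $D$, the largest expected time needed to travel between two states [Jaksch et al., 2010]. The long-run rate with a simulator is then $\tilde\Theta(SAD/\varepsilon^2)$ [Wang et al., 2022, Zurek and Chen, 2024]. For vector rewards, Cheung [2019] obtains diameter-dependent regret bounds with an agent that keeps switching policies. We ask what it costs to hand over a *single stationary policy* that remains fair in the long run. We know of no earlier diameter-based rate for this task.

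We take rewards in $[0,1]^g$, multiply values by $1-\gamma$, and assume that welfare is 1-Lipschitz in $\ell_\infty$. Accuracy $\varepsilon$ here corresponds to accuracy $\lambda \mathrm R_{\max}H\varepsilon$ in the units of Cousins et al. [2022]. We write

$$k=\min\{S,D\},\qquad G=\min\{S,g\},\qquad d_*=\min\{G,\sqrt{GS/k}\}.$$

The notation $\tilde O$ hides logarithms of $S,A,g,1/\varepsilon,1/\delta$ and $\min\{H,D\}$.

**Contributions**

1. We give a learner for all finite MDPs that uses $\tilde O(S^2A\,\varepsilon^{-2}\min\{H,Dk/\varepsilon\})$ exploration steps without knowing $D$ (Theorem 1).
2. For monotone welfare, we obtain $\tilde O(SADk\,d_*/\varepsilon^3+S^3AD^5/\varepsilon^2)$ for every $\gamma$ (Theorem 2).
3. We show that the leading term is necessary for stationary outputs when $\varepsilon$ is polynomially small and $1-\gamma\le\varepsilon^3$, under mild size conditions (Theorem 3). For $D\le S$, the optimal rate thus moves from $SAD^2/\varepsilon^3$ with a constant number of beneficiaries to $S^2AD^{3/2}/\varepsilon^3$ with many.

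## 2 Instructive Examples

The following examples give intuition only, and no proof relies on them.

**Example 1 (An Unseen Leak).** *Two rooms are joined by a corridor of length $D$. Beneficiary $i$ is paid while the agent rests in room $i$, and welfare is egalitarian. Resting in room 1 drops the agent into room 2 with a small probability $q$.*

If the data show no leak, an empirically optimal policy from mid-corridor flips a coin, walks to a room, and stays there. When $1-\gamma\ll q$, this gives beneficiary 1 almost nothing. Planning in the empirical model is therefore not enough. The policy must also *commute* between the rooms, often enough to drown out unseen leaks.

**Example 2 (Commuting Is Slow).** *In the same MDP, let the policy spend only an $\varepsilon$ fraction of its time in the corridor.*

A stationary policy cannot remember which way it was walking. Two-way traffic is therefore diffusive, and crossings occur at rate about $\varepsilon/D^2$. A leak of this size must be known to relative accuracy $\varepsilon$, which takes about $D^2/\varepsilon^3$ samples.

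## 3 The Commuting E³ Algorithm

**Definition 1.** *In each round, the agent sees its state $s_0$ and a welfare function $\mathcal W$, chosen by an adversary who knows the MDP and the history. The agent either takes an exploration action and observes its outcome, or outputs a stationary randomized policy $\pi$, after which the adversary relocates it. It has* sample complexity $m$ *if, with probability at least $1-\delta$, it explores at most $m$ times and every output satisfies $\mathcal W(v^\pi(s_0))\ge\max_{\pi'}\mathcal W(v^{\pi'}(s_0))-\varepsilon$.*

In the upper bounds, we assume that $\varepsilon$ is below a small constant and prove accuracy $O(\varepsilon)$, which suffices after rescaling.

Write $x=(s,a)$ for a pair, $P_x$ for its transition law, and $r(x)$ for its mean reward. For a measure $\mu$ on pairs, let $\mu(s)=\sum_a\mu(s,a)$ and $\mu r=\sum_x\mu(x)r(x)$. For a kernel $Q$, let $\Lambda(Q)$ be the set of probability measures satisfying $\mu(s')=\sum_x\mu(x)Q_x(s')$ for all $s'$. The expected pair counts of any walk that ends where it began satisfy these balance equations.

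Given a query state $s_0$, put $Q_x=\gamma P_x+(1-\gamma)\mathbb 1_{s_0}$, and define $\hat Q$ from an estimate $\hat P$ in the same way. Then $\Lambda(Q)$ is the set of discounted occupancies from $s_0$. Each $\mu\in\Lambda(Q)$ is realized by *its policy* $\mu(s,a)/\mu(s)$, which has value $\mu r$. Moreover,

$$\operatorname{diam}P\le D\le H/2\quad\Longrightarrow\quad\operatorname{diam}Q\le2D,\tag{1}$$

because the optimal hitting time under $P$ still falls by at least $1-D/H$ per step in expectation under $Q$.

Our exploration rule adapts the $1/N$ bonuses of Ménard et al. [2021] to escape attempts in the style of E³.

**Definition 2 (Known States).** *A call* Explore$(\ell,\eta)$ *keeps its own counts $N$, empirical rewards $\hat r$, and estimate $\hat P_x(s')=\frac{N(x,s')+1}{N(x)+S}$. For a large constant $C_0$, let*

$$L=\ln\frac{8SAg\ell}{\eta\delta},\qquad\kappa=C_0SL^2,\qquad c(x)=\min\{1,\kappa/N(x)\}.$$

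*Imagine that each use of $x$ independently sounds an* alarm *with probability $c(x)$. For a state and a possibly history-dependent policy, let $\mathsf a$ and $\hat{\mathsf a}$ be the probabilities of an alarm within $\ell$ steps under $P$ and $\hat P$. A state is* known *if $\hat{\mathsf a}\le\eta$ for every policy.*

To describe commuting, we use the Dirichlet form

$$\mathcal E_\mu(f)=\sum_{x=(s,a)}\sum_{s'}\mu(x)\hat Q_x(s')\,(f(s)-f(s'))^2 .$$

**Definition 3 (Commuting).** *Suppose that $\hat Q$ has positive entries and diameter at most $D'$, and fix a state $o$. Let $\omega_u$ be the expected pair counts of a fastest round trip $u\to o\to u$ under $\hat Q$. Let $\nu\in\Lambda(\hat Q)$ maximize the determinant of $\mathcal E_\nu$ on functions vanishing at $o$. For $\mu\in\Lambda(\hat Q)$, define $\Gamma(\mu)=m/\|m\|_1$, where $m$ solves*

$$m=\mu+\varepsilon\nu+\frac{\varepsilon}{2D'}\sum_um(u)\,\omega_u .$$

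Algorithm 1 begins by estimating the diameter, a step also taken by Tarbouriech et al. [2021].

**Algorithm 1** Commuting E³

```
procedure Explore(ℓ, η)
  while the current state is not known do              ▷ Escape attempt
    follow a policy maximizing â for ℓ steps, then update the counts

for h = 2, 4, 8, ... with h ≤ H do                     ▷ Estimate the diameter
  Explore(h, 1/16)
  if, for all u and v, some policy under P̂ reaches v from u within h steps,
     before any alarm, with probability ≥ 1/2 then
    D̄ ← 3h; break

if no h passed, or H ≤ 12 D̄ min(S, D̄)/ε then           ▷ Short horizon
  in every round, resume a single call Explore(⌈H ln(1/ε)⌉, ε²)
  whenever it returns, output a welfare-optimal policy of (P̂, r̂)
else                                                   ▷ Long horizon
  Explore(4 D̄, ε³/min(S, D̄));  D′ ← 12 D̄
  on each query (s₀, W):
    μ* ← argmax of W(μ r̂) over μ in Λ(Q̂)
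    output the policy of Γ(μ*)
```

We use $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')\le\chi^2(p\|p')$ without further comment.

**Lemma 1.** *With probability at least $1-\delta/(8\ell)$, however the agent is relocated between attempts, a call takes $O(S^2A\ell L^3/\eta)$ steps in total, and the following hold throughout.*

*(a) If $c(x)<1$, then $\chi^2(P_x\|\hat P_x)\le c(x)/100$ and $\|\hat r(x)-r(x)\|_\infty^2\le c(x)$.*

*(b) For every state and policy, $\mathsf a/2\le\hat{\mathsf a}\le2\mathsf a$. The laws under $P$ and $\hat P$ of the $\ell$-step trajectory, cut at the first alarm, are within total variation $\sqrt{\mathsf a}/10$.*

*Proof.* Draw an i.i.d. list of outcomes for each pair in advance, and let $T=e^{C_1L}$ for a large constant $C_1$. Apply the Bernstein and Hoeffding inequalities with a union bound over all counts $N\le T$. Except with probability $\delta/(16\ell)$, all rewards are accurate to $O(\sqrt{L/N})$, and each transition probability $p$ and its empirical frequency $\bar p$ satisfy $|p-\bar p|=O(\sqrt{\bar pL/N}+L/N)$.

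For $N\ge S$, the smoothed estimate satisfies $\hat p\ge1/(2N)$, $\bar p\le2\hat p$, and $|\hat p-\bar p|\le(1+S\bar p)/N$. Summing $(p-\hat p)^2/\hat p$ gives $\chi^2=O(SL^2/N)$. This proves (a) for the first $T$ steps.

The expected sum of $c(x_t)$ up to the first alarm equals $\mathsf a$. By (a) and the chain rule, the cut trajectories have KL divergence at most $\mathsf a/100$. Hence $|\sqrt{\mathsf a}-\sqrt{\hat{\mathsf a}}|\le\sqrt{\mathsf a}/10$, and Pinsker's inequality completes (b).

For an attempt that uses each pair $x$ exactly $n_x$ times, let

$$X=\min\Big\{1,\sum_xn_xc(x)\Big\}\le3\kappa\sum_x\ln\frac{N(x)+n_x+1}{N(x)+1}.$$

Over $T$ steps, these variables sum to at most $3\kappa SA\ln(T+1)$. While (b) holds, each has conditional mean at least $\mathsf a\ge\eta/2$, so $\mathbb E[e^{-X}\mid\text{past}]\le e^{-\eta/4}$. By Markov's inequality, there are $O(\kappa SAL/\eta)$ attempts except with probability $\delta/(16\ell)$. They take fewer than $T$ steps. ∎

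From now on we assume these events for all calls. Their total failure probability is below $\delta/2$.

**Lemma 2.** *Suppose that $\operatorname{diam}P\le D$, that $\ell\ge4D$ is even, that $\eta\le1/16$, and that some state is known.*

*(a) From every state, every policy sounds an alarm within $\ell/2$ steps with true probability at most $4\eta$. In particular, $c\le4\eta$.*

*(b) If also $\ell=4D$, $\eta\le1/64$ and $H\ge12D$, then for every $s_0$ we have $\operatorname{diam}\hat Q\le12D$, and $\sum_x\mu(x)c(x)\le8\eta/D$ for all $\mu\in\Lambda(Q)$.*

*Proof.* From the known state, any state can be reached within $\ell/2$ steps with probability at least $1/2$, and any policy can then be followed. Since $\mathsf a\le2\eta$, part (a) follows.

For (b), applying (a) again after each alarm shows that any $2D$ consecutive steps contain at most $8\eta$ alarms in expectation. Thus $\sum\mu c\le8\eta(1-\gamma)/(1-\gamma^{2D})\le8\eta/D$. Under $\hat P$, any target can be reached within $2D$ steps with probability at least $\frac12-4\eta-\frac1{10}\ge\frac13$. So $\operatorname{diam}\hat P\le6D$, and (1) applies to $\hat P$. ∎

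The next lemma combines canonical paths [Diaconis and Stroock, 1991] with determinant-maximizing design [Kiefer and Wolfowitz, 1960]. Put

$$\tau=2D'\min\{S,D'\}/\varepsilon .$$

**Lemma 3.** *The map $\Gamma$ is 3-Lipschitz in $\ell_1$. The measure $\hat\mu=\Gamma(\mu)$ lies in $\Lambda(\hat Q)$ and satisfies the following for all functions $f$ and states $u,v$.*

*(a) $\|\hat\mu-\mu\|_1\le6\varepsilon$ and $\hat\mu\ge\varepsilon\nu/2$.*

*(b) $\operatorname{Var}_{\hat\mu}(f)\le\tau\,\mathcal E_{\hat\mu}(f)$.*

*(c) $(f(u)-f(v))^2\le2SD'\,\mathcal E_\nu(f)$ and $\hat\mu(u)\ge1/(4S\tau)$.*

*Proof.* Since $\|\omega_u\|_1\le2D'$, the equation for $m$ is an $\varepsilon$-contraction in $\ell_1$. Its solution is nonnegative and balanced, and has mass between $1$ and $1+3\varepsilon$. This gives the opening claims and (a).

A walk of length $T$ from $u$ to $o$ contains a simple path of at most $\min\{S,T\}$ steps. Cauchy–Schwarz, first along that path and then in expectation, gives

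$$(f(u)-f(o))^2\le\min\{S,D'\}\,\mathcal E_{\omega_u}(f).$$

Average this over $u\sim\hat\mu$ and use $\sum_u\hat\mu(u)\omega_u\le(2D'/\varepsilon)\hat\mu$ to obtain (b).

Let $\mathsf R(u,v)=\max_f(f(u)-f(v))^2/\mathcal E_\nu(f)$. This is the effective resistance of an undirected network, so it is a metric [Klein and Randić, 1993]. First-order optimality of $\nu$ gives

$$\sum_{x,s'}\nu'(x)\hat Q_x(s')\,\mathsf R(s,s')=\operatorname{tr}(\mathcal E_\nu^{-1}\mathcal E_{\nu'})\le S-1\qquad\text{for all }\nu'\in\Lambda(\hat Q).$$

Take $\nu'$ to be the normalized round trip between $u$ and $v$. The triangle inequality yields $\mathsf R(u,v)\le2SD'$. Finally, $f=\mathbb 1_u$ gives $\nu(u)\ge1/(4SD')$, and (a) completes (c). ∎

Part (b) makes the policy robust to model error. The proof uses a form of the Donsker–Varadhan [1975] relation between entropy and Dirichlet forms.

**Lemma 4.** *Let $\hat\mu$ be as in Lemma 3, and let $\mu\in\Lambda(Q)$ be the true occupancy of its policy. Then*

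$$\|\sqrt\mu-\sqrt{\hat\mu}\|_2^2\le8\tau\sum_x\mu(x)\,\mathrm{KL}(P_x\|\hat P_x).$$

*Proof.* Call the last sum $K$, and let $f(s)=\sqrt{\mu(s)/\hat\mu(s)}$. Consider three probability measures on transitions:

$$F=\mu(x)Q_x(s'),\qquad F'=f(s)^2\hat\mu(x)\hat Q_x(s'),\qquad F''=f(s')^2\hat\mu(x)\hat Q_x(s').$$

By convexity, $\mathrm{KL}(F\|F')\le K$. Under $F$, the states $s$ and $s'$ have the same law, so $\mathrm{KL}(F\|F'')=\mathrm{KL}(F\|F')$. Therefore $\mathcal E_{\hat\mu}(f)=\|\sqrt{F'}-\sqrt{F''}\|_2^2\le4K$. Finally,

$$\|\sqrt\mu-\sqrt{\hat\mu}\|_2^2=2(1-\mathbb E_{\hat\mu}f)\le2\operatorname{Var}_{\hat\mu}(f)\le8\tau K.\qquad∎$$

**Theorem 1.** *In every MDP, of diameter $D\le\infty$, Algorithm 1 learns all 1-Lipschitz welfare functions with sample complexity*

$$\tilde O\left(\frac{S^2A}{\varepsilon^2}\min\left\{H,\frac{Dk}{\varepsilon}\right\}\right).$$

*Proof.* **Diameter.** If $h$ passes, then all true hitting probabilities in the test are at least $0.4$, so $D\le3h$. Any $h\ge16D$ passes, since Lemmas 1 and 2(a) give model probabilities at least $\frac78-\frac14-\frac1{10}$. Hence either $D\le\bar D\le96D$, or no $h$ passes and $H<32D$. This stage costs $\tilde O(S^2A\min\{H,D\})$. Below we write $D$ for $\bar D$. In both branches, Lemma 1 gives the claimed number of steps.

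**Short horizon.** At a known state, every policy has $\mathsf a\le2\varepsilon^2$. Cutting trajectories at $\ell$ steps or at the first alarm changes values by $O(\varepsilon)$ in either model, and the cut laws are $O(\varepsilon)$ apart. Since $\sqrt c\le\varepsilon+c/\varepsilon$, replacing $r$ by $\hat r$ costs at most $\varepsilon+\mathsf a/\varepsilon$. All policy values are thus accurate to $O(\varepsilon)$.

**Long horizon.** By Lemma 2, $\|\hat r-r\|_\infty=O(\varepsilon)$, and every $\mu\in\Lambda(Q)$ satisfies

$$\sum_x\mu(x)\,\mathrm{KL}(P_x\|\hat P_x)=O\big(\varepsilon^3/(Dk)\big).\tag{2}$$

By Lemmas 3 and 4, the true occupancy of the output is within $O(\varepsilon)$ of $\mu^*$ in $\ell_1$.

It remains to find a point of $\Lambda(\hat Q)$ within $O(\varepsilon)$ of the true optimum $\mu^\circ$. Draw a state from $\mu^\circ$, follow the policy of $\mu^\circ$ for $\lceil D/\varepsilon\rceil$ steps under $\hat Q$, and then return to the initial state. Under $Q$, every pair in the first part would have law $\mu^\circ$. By (2), the two laws of that part have KL divergence $O(\varepsilon^2)$. The return takes at most $12D$ expected steps, so the normalized pair counts give the required point. ∎

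For concave welfare, Algorithm 1 requires only dynamic programming, linear systems, and convex optimization.

## 4 A Rate-Optimal Variant

We now use a coarse model to build a menu of commuting policies, and fresh data to evaluate them. Estimate $D$ as before. If no $h$ passes or $H<12D$, use the short-horizon branch, which then costs $\tilde O(S^2AD/\varepsilon^2)$. Otherwise, set $D'=12D$ and $\rho=1/(128S\tau^2)$, and proceed as follows, with $n$ chosen below.

**Algorithm 2** Corrected Commuting E³

1. Call Explore$(4D,\rho/4)$ to obtain $\hat P$ and $\hat r$.
2. Call Explore$(4D,\min\{1/64,DS/n\})$. Let $N$ be its counts and $\tilde P$ its *unsmoothed* empirical kernel.
3. On a query $(s_0,\mathcal W)$, define for each $w$ in the simplex on $g$ coordinates
$$\hat\mu_w=\Gamma\Big(\operatorname*{argmax}_{\mu\in\Lambda(\hat Q)}\ \langle w,\mu\hat r\rangle-\varepsilon\|\mu\|_2^2\Big).$$
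Let $\pi_w$ be its policy and $K_w$ the state chain of $\pi_w$ under $\hat Q$. Let $h_{w,i}$ solve $(I-K_w)h=\hat r_i^{\pi_w}-\hat\mu_w\hat r_i$ with $h(o)=0$.
4. Output the $\pi_w$ that maximizes $\mathcal W(\tilde v_w)$, where the following estimates are clipped to $[0,1]$:
$$\tilde v_{w,i}=\hat\mu_w\hat r_i+\gamma\sum_x\hat\mu_w(x)(\tilde P_x-\hat P_x)h_{w,i}.$$

Step 4 is a doubly robust correction [Kallus and Uehara, 2022]. We condition on the first call, after which $\chi^2(P_x\|\hat P_x)\le\rho$ and $\|\hat r(x)-r(x)\|_\infty\le\sqrt\rho$ for all $x$. Let $\mu_w$ and $v_w$ be the true occupancy and value of $\pi_w$. Lemmas 3(c) and 4 give

$$\|\sqrt{\mu_w}-\sqrt{\hat\mu_w}\|_2^2\le8\tau\rho,\qquad\tfrac14\hat\mu_w\le\mu_w\le\tfrac94\hat\mu_w.\tag{3}$$

**Lemma 5.** *For every achievable value $v^\circ$, some $w$ has $v_w\ge v^\circ-O(\varepsilon)$ in every coordinate.*

*Proof.* Fix $w$. With rewards in $[0,1]$ and diameter at most $D'$, the average-reward optimality equation has a solution $(\lambda,b)$ with $\operatorname{span}b\le D'$ [Bartlett and Tewari, 2009]. Applied to $(\hat Q,\langle w,\hat r\rangle)$, this gives $\lambda=\max_{\mu\in\Lambda(\hat Q)}\langle w,\mu\hat r\rangle$ and

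$$e(x):=\lambda+b(s)-\langle w,\hat r(x)\rangle-\hat Q_xb\in[0,D'+1].$$

Since $D'\sqrt\rho\le\varepsilon$, every $\mu\in\Lambda(Q)$ satisfies $\langle w,\mu r\rangle=\lambda-\mu e\pm O(\varepsilon)$. Also $\hat\mu_we=\lambda-\langle w,\hat\mu_w\hat r\rangle\le7\varepsilon$. By (3),

$$\mu_we\le2\hat\mu_we+16(D'+1)\tau\rho=O(\varepsilon).$$

Hence $\langle w,v_w-v^\circ\rangle\ge-O(\varepsilon)$ for all $w$.

The map $w\mapsto v_w$ is continuous. By Kakutani's theorem, $w\mapsto\operatorname{argmin}_{w'}\langle w',v_w-v^\circ\rangle$ has a fixed point. There, the inner product equals $\min_i(v_w-v^\circ)_i$. ∎

In the rest of this section, $\lesssim$ also hides logarithms, including $\ln n$.

**Lemma 6.** *Each $h=h_{w,i}$ satisfies the following.*

*(a) $\|h\|_\infty\lesssim\tau$, and $\sum_x\hat\mu_w(x)\operatorname{Var}_x(h)\lesssim\tau$ with variances taken under either $\hat P_x$ or $P_x$.*

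*(b) Clipping $h$ to an interval of length $\Delta$ gives a function $f$ with $\mathcal E_{\hat\mu_w}(f)\le2\Delta$.*

*(c) The set of these functions, over all $s_0,w,i$, has an $\varepsilon$-cover $\mathcal H$ in $\ell_\infty$ with $\ln|\mathcal H|\lesssim G$.*

*Proof.* Drop the subscript $w$. We have $\frac12\mathcal E_{\hat\mu}(h)=\langle h,(I-K)h\rangle_{\hat\mu}\le\sqrt{\operatorname{Var}_{\hat\mu}h}$, so Lemma 3(b) gives $\mathcal E_{\hat\mu}(h)\le4\tau$.

That lemma also shows that $e^{-t(I-K)}$ contracts centered functions in $L^2(\hat\mu)$ by the factor $e^{-t/2\tau}$. By Lemma 3(c), it maps a centered function bounded by 1 to one bounded by $\min\{1,\sqrt{4S\tau}\,e^{-t/2\tau}\}$. Integrating over $t$ gives

$$\operatorname{span}f\lesssim\tau\operatorname{span}\big((I-K)f\big)\qquad\text{for all }f.\tag{4}$$

This bounds $\|h\|_\infty$. The variance bounds follow from $\hat P\le2\hat Q$ and from $P_xu\le2\hat P_xu+2\rho\|u\|_\infty$ for $u\ge0$, applied to $u=(h-h(s))^2$.

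For (b), let $\Phi'$ be the clipping map, shifted to take values in $[0,\Delta]$. Then $\Phi$ is convex and 1-smooth, so

$$\Phi(y')-\Phi(y)\ge\Phi'(y)(y'-y)+\tfrac12\big(\Phi'(y')-\Phi'(y)\big)^2.$$

Average this with $(y,y')=(h(s),h(s'))$ over stationary transitions. The left side vanishes, and the first term on the right is at least $-\Delta$ because $|(I-K)h|\le1$.

For (c), a grid gives $\ln|\mathcal H|\lesssim S$. Strong concavity and Lemma 3 make $w\mapsto\pi_w$ Lipschitz, with a constant polynomial in $S,A,\tau$. Applying (4) to $h_{w,i}-h_{w',i}$ shows the same for $w\mapsto h_{w,i}$. A grid on $w$ therefore gives $\ln|\mathcal H|\lesssim g$. ∎

The next lemma produces the factor $d_*$. Errors at lightly weighted pairs cannot all be large for the same $h$. Heavily weighted pairs are few, and the resistance bound of Lemma 3(c) limits the error at each of them.

**Lemma 7.** *Outside a further event of probability $\delta/2$, for all $s_0,w,i$,*

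$$\sum_x\hat\mu_w(x)\,|(\tilde P_x-P_x)h_{w,i}|\le O(\varepsilon)+E,\qquad\text{where }E\lesssim\sqrt{d_*\tau/n}+S\tau/n.$$

*Proof.* Let $z(x)=\hat\mu_w(x)/N(x)$. By (3) and Lemma 2(b), $\sum_xz(x)\le32/n$. Put $M=\max\{1,\sqrt{Gk/S}\}$, so that $G/M=d_*$. Call $x$ *heavy* if $z(x)>32/(Mn)$, and *light* otherwise. Fewer than $M$ pairs are heavy.

**Light pairs.** Replace $h_{w,i}$ by a nearest $h\in\mathcal H$, at cost $2\varepsilon$. Let $T$ be the step bound of the second call. Let $\xi_x\ge0$ be the least number such that, for every prefix length $N\le T$ of the sample list of $x$,

$$|(\tilde P_x-P_x)h|\le\sqrt{2\xi_x\operatorname{Var}_{P_x}(h)/N}+2\|h\|_\infty\xi_x/N.$$

The $\xi_x$ are independent, and Bernstein's inequality gives $\mathbb P(\xi_x>t)\le2Te^{-t}$. With $L'=\ln(2TSA)$, we get $\mathbb E\,e^{(\xi_x-L')_+/2}\le1+1/(SA)$. A union bound then gives $\sum_x(\xi_x-L')_+\lesssim G$ for all $h\in\mathcal H$. Hence

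$$\sum_{x\text{ light}}z(x)\xi_x\lesssim(1+G/M)/n\lesssim d_*/n.$$

By Cauchy–Schwarz and Lemma 6(a), light pairs contribute $\lesssim\sqrt{d_*\tau/n}+d_*\tau/n$.

**Heavy pairs.** Fix $x=(s,a)$, and shift $h=h_{w,i}$ so that $h(s)=0$. We treat $h_+$, as $h_-$ is symmetric. Up to an error $\varepsilon$, the function $h_+$ is the sum of the logarithmically many bands

$$f=\min\{(h-\Delta)_+,\Delta\},\qquad\Delta=\varepsilon,2\varepsilon,4\varepsilon,\ldots,\quad\Delta\lesssim\tau.$$

Lemmas 3(a) and 6(b) give $\mathcal E_\nu(f)\le4\Delta/\varepsilon$. Clipping $h$ to $[0,\Delta]$ gives $\hat\mu_w(x)\hat Q_x(h>\Delta)\le2/\Delta$. Since $\rho\lesssim1/\Delta$, the probability $p=P_x(f>0)$ satisfies

$$\hat\mu_w(x)\,p\lesssim1/\Delta.\tag{5}$$

We cover the bands by a perceptron argument, as in Zhang [2002]. In the space of functions vanishing at $s$, with squared norm $\mathcal E_\nu$, evaluation at $u$ has a representer $\phi_u$ of squared norm at most $2SD'$. Start from $f'=0$. While some $u$ has $|f(u)-f'(u)|>b$, add $\pm b\phi_u/(2SD')$ to $f'$, with the sign of $f(u)-f'(u)$. Each update lowers the squared distance to $f$ by at least $b^2/(2SD')$. So there are at most $R\Delta/b^2$ updates, where $R=8SD'/\varepsilon$, and at most $(2S+1)^{R\Delta/b^2}$ possible results.

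Set $f_b=(f'-b)_+$, so that $0\le f_b\le f\le f_b+2b$ and $f_\Delta=0$. Telescope over $b=\Delta/2,\Delta/4,\ldots$ until the remainders of all bands total $O(\varepsilon)$. Each increment $f_b-f_{2b}$ is bounded by $4b$ and vanishes where $f$ does.

If $R\Delta/b^2\le S$, apply Bernstein's inequality with a union bound over the possible increments, noting that $R\Delta/b^2\gtrsim1$. Otherwise, sum the coordinatewise bounds $|\tilde P_x(u)-P_x(u)|\lesssim\sqrt{P_x(u)/N}+1/N$ using Cauchy–Schwarz. In both cases, uniformly over $s_0$, $x$, $N\le T$, $\Delta$ and $b$,

$$|(\tilde P_x-P_x)(f_b-f_{2b})|\lesssim\sqrt{pR\Delta/N}+bS/N.$$

By (5), the pair $x$ contributes $\lesssim\sqrt{z(x)R}+z(x)S\tau$, plus $O(\varepsilon\hat\mu_w(x))$. Heavy pairs therefore contribute $\lesssim\sqrt{MR/n}+S\tau/n$, plus $O(\varepsilon)$. They exist only when $M>1$, and then $MR=O(d_*\tau)$. ∎

**Theorem 2.** *For every $\gamma$, and without knowing $D$, Algorithm 2 learns all nondecreasing 1-Lipschitz welfare functions with sample complexity*

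$$\tilde O\left(\frac{SADk\,d_*}{\varepsilon^3}+\frac{S^3AD^5}{\varepsilon^2}\right).$$

*Proof.* Averaging the equation for $h=h_{w,i}$ under $\mu_w$ gives $\mu_w\hat r_i-\hat\mu_w\hat r_i=\gamma\sum_x\mu_w(x)(P_x-\hat P_x)h$. Hence, before clipping,

$$\tilde v_{w,i}-v_{w,i}=\gamma\sum_x\hat\mu_w(x)(\tilde P_x-P_x)h+\gamma\sum_x(\hat\mu_w-\mu_w)(x)(P_x-\hat P_x)h+\mu_w(\hat r_i-r_i).$$

By Lemma 7, some $n=\tilde O(d_*\tau/\varepsilon^2+S\tau/\varepsilon)$ makes the first term $O(\varepsilon)$. For the second term, use $|(P_x-\hat P_x)h|^2\le\rho\operatorname{Var}_{\hat P_x}(h)$, the bound $\mathcal E_{\hat\mu_w}(h)\le4\tau$, and (3). Cauchy–Schwarz bounds it by $O(\tau\rho)=O(\varepsilon)$. The third term is at most $\sqrt\rho\le\varepsilon$.

The whole menu is thus evaluated to accuracy $O(\varepsilon)$. By Lemma 5 and monotonicity, it contains an $O(\varepsilon)$-optimal policy. The two calls cost $\tilde O(S^2AD/\rho+SAn)$. ∎

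## 5 A Matching Lower Bound

We place copies of Example 2 in series, so that small errors compound. Hiding codewords in exit distributions and decoding them from the learner's answers follows Jin et al. [2020] and Wang [2026].

Throughout this section, for a large absolute constant $C$, assume

$$S,g\ge C,\qquad A\ge3,\qquad D\ge C\ln S,\qquad\varepsilon\le(SAD)^{-C},\qquad1-\gamma\le\varepsilon^3.\tag{6}$$

With $c_0=10^{-4}$, set

$$M=\max\{2,\lfloor c_0\sqrt{Gk/S}\rfloor\},\quad d=2\Big\lfloor\frac{c_0^2G}{16M}\Big\rfloor,\quad q=\frac{10^6\varepsilon M^2}{Dk},\quad\alpha=\frac{10^6\varepsilon}{M}.$$

Then $d=\Theta(d_*)$, $Md\le G/8$, $dk/M\le S/2$, and $Dq\le\varepsilon/10$.

**States.** A *corridor* of length $\lambda$ and speed $p$ is a path of $\lambda$ states, in which an attempted move left or right succeeds with probability $p$ and otherwise stays put.

There are $M$ segments. Segment $j$ has $d$ *hubs* and a *core*. The core is a root $c_j$ above a balanced binary tree, whose leaves are $\lfloor S/(8M)\rfloor$ *sources* and $d$ *gates*. Moves down the tree are deterministic, and every tree state has an action returning to $c_j$.

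- Consecutive roots are joined by corridors of length $\lfloor k/(16M)\rfloor$ and speed $k/D$.
- Each hub has its own corridor, of length $\lfloor k/(16M^2)\rfloor$ and speed $k/(DM^2)$. Its other end is entered from a gate and exits to $c_j$.

Entering a corridor takes one deterministic step. Every corridor satisfies

$$p/\lambda^2\le1024M^2/(Dk).\tag{7}$$

At most $S$ states are used. Surplus states become dummy tree nodes, and surplus actions duplicate travel actions. Any trip takes at most $D/2+O(\ln S)\le D$ expected steps.

**Productive actions.** Put $c_0':=c_1$ and $c_j':=c_j$ for $j\ge1$, and let $c_{M+1}=c_M$. Each hub of segment $j$ has two *productive* actions, $+$ and $-$. With probability $q$ they lead to $c_{j+1}$ and $c_j$ respectively, and otherwise they stay put.

Each source has $A-1$ productive actions. Label the productive source pairs of a segment by distinct multiples $t\in[0,1]$ of $1/(SA)$, in the same way in every segment. The pair with label $t$ in segment $j$ moves to hub $i$ with probability $q(1+\alpha\zeta^t_{j,i})/d$, moves back to $c'_{j-1}$ with probability $q/2$, and otherwise stays put.

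Each block $\zeta^t_j$ has the form $(y,-y)$ with $y\in\{\pm1\}^{d/2}$. The last block is fixed. The first $M-1$ blocks come from a binary code of length $n_0=(M-1)d/2$, minimum distance at least $n_0/4$, and size at least $e^{n_0/8}$. Greedy packing and Hoeffding's inequality provide such a code. The unknown parameter is one codeword per label.

**Beneficiaries.** Rewards are deterministic and vanish on unproductive pairs. We use $2Md+M+5\le g$ beneficiaries:

- one indicator for each productive hub pair, and one for their union;
- one indicator for the productive source pairs of each segment;
- four who receive $t$, $1-t^2$, $\frac j{M+1}$ and $1-\frac j{M+1}$ at the source pair with label $t$ in segment $j$.

Any remaining beneficiaries receive zero.

**Queries.** A query consists of a label $t$ and a codeword $\zeta'$, with start state $c_1$. Let $\theta$ put mass $1/(2M)$ on each source pair labelled $t$, and mass $1/(2Md)$ on action $\zeta'_{j,i}$ at hub $(j,i)$. The welfare is the shifted egalitarian function

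$$\mathcal W(v)=\min_l\,(v_l-\theta r_l).$$

**Lemma 8.** *Suppose that two models have different codewords $\zeta$ and $\zeta'$ at label $t$. Then no stationary policy is $\varepsilon$-optimal for the query $(t,\zeta')$ in both.*

*Proof.* Suppose that one is, with occupancies $\mu$ and $\mu'$ in the two models. Write $\iota$ for any quantity of absolute value at most $(SAD)^{O(1)}\varepsilon$, where the exponent does not depend on $C$.

**Step 1: the occupancy is nearly forced.** Draw a pair from $\theta$, play it under $Q$, and return to its state. By (1), returning takes at most $2D(\frac32q+1-\gamma)\le\varepsilon$ expected steps. The optimal welfare is therefore at least $-\varepsilon$, and our policy has $v_l\ge\theta r_l-2\varepsilon$ for all $l$ in both models.

Let $m_j$ be the productive source mass of segment $j$. The hub union and the last two beneficiaries show that the unproductive mass is at most $6\varepsilon$, that $\sum_jm_j\le\frac12+2\varepsilon$, and that

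$$\Big|\sum_jm_j\frac{2j-M-1}{M+1}\Big|\le6\varepsilon.\tag{8}$$

The rewards $t$ and $1-t^2$ give $\sum_x\mu(x)(t_x-t)^2\le10\varepsilon$ over productive source pairs, so other labels have total mass $\iota$. With the indicators, this yields $\|\mu-\theta\|_1=\iota$. The same conclusions hold for $\mu'$.

A core is entered only at its root, and its internal dynamics are the same in both models. Hence $\mu'=\psi_j\mu$ throughout core $j$ for a scalar $\psi_j$. Similarly, write $\mu'=\psi_{j,i}\mu$ at hub $(j,i)$. All these ratios are $1+\iota$.

**Step 2: corridors carry little traffic.** Call $\mu(x)P_x(s')$ the flow along a transition. For any set of states, inflow and outflow differ by at most $1-\gamma$. Under $\theta$ with $\alpha=0$, productive flows balance at each hub and across each cut between segments. By Step 1, the net flow across every corridor edge is therefore $q\iota$.

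Consider a corridor $u=y_0,y_1,\ldots,y_\lambda,y_{\lambda+1}=v$, whose ends are cores or hubs. Split its occupancy into the parts that entered from $u$ and from $v$. Let $\sigma_e$ be the fraction at $y_e$ that entered from $v$, with $\sigma_0=0$ and $\sigma_{\lambda+1}=1$. Let $b$ be the flow of this part into $u$.

Write $F_e^+$ and $F_e^-$ for the rightward and leftward flows between $y_e$ and $y_{e+1}$. The policy is stationary and discounting only removes mass, so $F_e^-\sigma_{e+1}-F_e^+\sigma_e\ge b$. Thus $F_e^-(\sigma_{e+1}-\sigma_e)\ge b-q\iota$ for every $e$. The increments of $\sigma$ sum to one, and $\sum_{e<\lambda}F_e^-\le p\,\mu(\text{corridor})$. By Cauchy–Schwarz,

$$b\le q\iota+p\,\mu(\text{corridor})/\lambda^2.$$

Summing over all corridors and using (7) gives

$$\sum b\le0.007\,q.\tag{9}$$

In the second model, the two parts are multiplied by $\psi_u$ and $\psi_v$. So if $J$ is the net flow from the corridor into $u$ in the first model, then in the second it is

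$$J'=\psi_uJ+b(\psi_v-\psi_u).\tag{10}$$

Below, $u$ is core $j$. We write $b_{j,i}$ for the corridor to hub $(j,i)$, and $b_j$ for the corridor to core $j+1$.

**Step 3: the discrepancies compound.** Let $\varphi=q/(2M)$. By Step 1:

- the productive outflow of hub $(j,i)$ is $O_{j,i}=\frac\varphi d(1+\iota)$;
- the part of it due to action $+$ is $O^+_{j,i}=\frac\varphi d(\mathbb 1\{\zeta'_{j,i}=1\}+\iota)$;
- the productive flow from core $j+1$ to $c_j$ is $B_j=\frac\varphi2(1+\iota)$.

Write the flow balance for a hub together with its corridor, and then for the first $j$ segments together. In each case, subtract $\psi_j$ times the first model's equation from the second model's. By (10), and since $1-\gamma=\varphi\alpha\iota$,

$$(\psi_{j,i}-\psi_j)(O_{j,i}+b_{j,i})=\frac{\varphi\alpha}{d}\,(\zeta'_{j,i}-\zeta_{j,i}+\iota),$$

$$(\psi_{j+1}-\psi_j)(B_j+b_j)=\sum_i(\psi_{j,i}-\psi_j)\,O^+_{j,i}+\varphi\alpha\iota .$$

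For $j<M$, it follows that $\psi_{j+1}-\psi_j=\alpha(4Y_j+\iota)$, where

$$Y_j=\frac1d\sum_{i:\ \zeta'_{j,i}=1,\ \zeta_{j,i}=-1}\frac1{(1+db_{j,i}/\varphi)(1+2b_j/\varphi)}\in\big[0,\tfrac12\big].$$

These sums have at least $(M-1)d/8$ terms in total. Using $\frac1{(1+y)(1+y')}\ge1-y-y'$ and (9),

$$\sum_{j<M}Y_j\ge\frac{M-1}8-\frac1\varphi\sum b\ge\frac M{32}.$$

Indices with $\min\{j,M-j\}<M/64$ contribute at most $M/64$ to this sum. Hence $\sum_jj(M-j)Y_j\ge M^3/8192$.

Finally, $m'_j-m_j=(\psi_j-1)/(2M)+\alpha\iota$. Summation by parts gives

$$\sum_j(m'_j-m_j)\frac{2j-M-1}{M+1}=\frac{\sum_{j<M}j(M-j)(\psi_{j+1}-\psi_j)}{2M(M+1)}+\alpha\iota\ge\frac{\alpha M}{10^4}=100\varepsilon.$$

By (8), the left side is at most $12\varepsilon$, a contradiction. ∎

**Theorem 3.** *Assume (6) and $\delta\le1/4$. Every learner in the sense of Definition 1 for MDPs of diameter at most $D$ has sample complexity*

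$$\Omega\left(\frac{SADk\,d_*}{\varepsilon^3}\right).$$

*This holds even if $D$ and the rewards are known and all welfare functions are concave and nondecreasing. Under (6), Theorem 2 is therefore optimal up to logarithmic factors.*

*Proof.* The adversary runs through all queries, returning the agent to $c_1$ after every output and repeating each query until it is answered there. With probability at least $3/4$, all queries are answered correctly within $m$ exploration steps. By Lemma 8, the answers then determine every codeword.

Draw the codewords independently and uniformly. Their total entropy is at least $\lfloor S/(8M)\rfloor(A-1)n_0/8=\Omega(SAd)$. Each transition has KL divergence at most $q\alpha^2$ from the model with $\alpha=0$. So the transcript, stopped before exploration step $m+1$, carries at most $mq\alpha^2$ nats about the codewords. Fano's inequality gives

$$m=\Omega\big(SAd/(q\alpha^2)\big)=\Omega\big(SADk\,d/\varepsilon^3\big).$$

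Under (6), the second term of Theorem 2 is smaller than the first. ∎

## 6 Discussion

The gain over horizon-dependent bounds concerns per-step error, and it requires a finite diameter. In other MDPs, Theorem 1 gives $\tilde O(S^2AH/\varepsilon^2)$, the discounted counterpart of known reward-free rates. Our bounds are shown to match only under (6). We have not determined the exact rate at coarse accuracies or intermediate horizons, and we make no claim that Algorithm 2 is computationally efficient.

The lower bound uses stationarity in an essential way. A policy with memory could remember its direction in a corridor, or watch the beneficiaries' accumulated rewards and compensate. Theorem 3 therefore measures the cost of committing in advance to a rule that treats each state in the same way at all times.

**In Conclusion** In communicating MDPs, adversarial fair learning is possible with an exploration budget independent of the discount factor. The learner must output policies that deliberately commute between the regions they serve. Because stationary commuting can be diffusive, the optimal long-horizon budget at high accuracy grows as $\varepsilon^{-3}$, and for $D\le S$ its diameter exponent lies between $3/2$ and $2$, depending on the number of beneficiaries.
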